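# THE CONSTANT IN THE n-STEP QUADRATIC CONVERGENCE OF THE RESET DAVIDON METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a quadratic, Davidon's method with exact line searches generates the same points when its initial matrix $H_0$ is multiplied by a positive number. We show that on other functions this number can decide whether the constant in the $n$-step quadratic rate is moderate or exponentially large. Suppose the Hessian $G$ at the minimizer is positive definite and the second derivatives are Lipschitz at that point, with constant $M$ in the norm defined by $G$. For reset matrices with $H_0^{-1}\preceq\beta G$, the worst constant for one cycle is, up to absolute factors,

$$M\,(1+\rho^2+\cdots+\rho^{2(n-2)})^{1/2},\qquad \rho=\max(1,\beta-1).$$

It is thus of order $M\sqrt n$ for $\beta\le2$, however ill-conditioned $H_0G$ may be, and exponential in $n$ for each $\beta>2$. The upper bound holds in an explicit neighborhood of the minimizer.

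## Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n,\quad n\ge2. \tag{1}$$

Davidon's variable metric method [4], with its matrix restored every $m$ steps, runs in cycles of the following form. We allow $n\le m\le\infty$. McCormick [11] takes $m=n+1$, and $m=\infty$ is the method without resets. A prime denotes transposition, without complex conjugation.

**Reset Davidon Method**

STEP 0: Take the current point $x_0$ and the reset matrix $H_0$, which is symmetric, positive definite and the same in every cycle.

STEP $k+1$ $(0\le k<m)$: Write $g_k=\nabla f(x_k)$. Let $x_{k+1}$ be the first local minimizer of $f$ on the ray $x_k-tH_kg_k$, $t\ge0$. Put

$$\sigma_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k, \tag{2}$$

$$H_{k+1}=H_k-\frac{H_ky_ky_k'H_k}{y_k'H_ky_k}+\frac{\sigma_k\sigma_k'}{\sigma_k'y_k}. \tag{3}$$

The point $x_m$ begins the next cycle. If some $g_k$ vanishes, all later points are taken equal to $x_k$.

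On a positive definite quadratic, $x_n$ is the minimizer (Fletcher and Powell [6]). McCormick [11] considered a minimizer $x^*$ at which $G=\nabla^2f(x^*)$ is positive definite. Under a Lipschitz condition on the second derivatives he proved that

$$\|x_n-x^*\|\le\alpha\,\|x_0-x^*\|^2 \tag{4}$$

for late cycles in which $\|g_{n-1}\|/\|g_0\|$ stays away from zero. Rates of this kind without that restriction were obtained by Cohen [3] for conjugate gradients, and by Burmeister [1] and Ritter [14] for variable metric methods. These results are asymptotic. As far as I know, neither they nor the recent nonasymptotic analyses [9], [10], [15] determine the size of $\alpha$.

The reset matrix in [11] is arbitrary, and on a quadratic its scale has no effect on the points. We ask how large $\alpha$ is, and whether it depends on that scale.

Write $\|x\|_A=(x'Ax)^{1/2}$ and $r_k=\|x_k-x^*\|_G$. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. The Lipschitz condition is needed only at $x^*$, in the form

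$$-M\|x-x^*\|_G\,G\ \preceq\ \nabla^2f(x)-G\ \preceq\ M\|x-x^*\|_G\,G. \tag{5}$$

In these units a Newton step has a quadratic convergence constant of order $M$. About the reset matrix we assume only that

$$H_0^{-1}\preceq\beta G, \tag{6}$$

and we put

$$\rho=\max(1,\beta-1),\qquad \Gamma=\Big(\sum_{j=0}^{n-2}\rho^{2j}\Big)^{1/2}. \tag{7}$$

Theorem 1 measures how far finite termination survives errors in the gradient differences. Theorem 2 deduces from (5) and (6) that $r_n\le13\,\Gamma Mr_0^2$ whenever $13\,\Gamma Mr_0\le1$. Theorem 3 shows that, for one cycle, this is best possible apart from the number 13. Theorem 4 gives an example in which changing only the scale of $H_0$ turns an almost exact cycle into one that gains at most a factor of ten. The comparison with recent work follows Theorem 4.

Four known properties will be used without proof. First, the line search gives

$$g_{k+1}'\sigma_k=0. \tag{8}$$

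Second, by Dixon's theorem [5], the points are unchanged if $H_k$ is replaced by $B_k^{-1}$, where $B_0=H_0^{-1}$ and

$$B_{k+1}=B_k-\frac{B_k\sigma_k\sigma_k'B_k}{\sigma_k'B_k\sigma_k}+\frac{y_ky_k'}{\sigma_k'y_k}. \tag{9}$$

This is the BFGS formula, so our results apply to that method too. Each $B_k$ is positive definite, and $B_k\sigma_k$ is a negative multiple of $g_k$. We work with (9) throughout.

Third, the method is invariant under affine changes of variables, with $B_0$ transformed like a Hessian. So are $r_k$, (5) and (6).

Fourth, suppose the recursion is applied to $\frac12\|x\|^2$ from a point $x$ and a positive definite matrix $B$. It then coincides with the preconditioned conjugate gradient method [12]. In particular, the point reached after $j$ steps is

$$p(B^{-1})x \tag{10}$$

for a polynomial $p$ of degree at most $j$ with $p(0)=1$.

### Theorem 1 [Stability of Finite Termination].

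If:

(i) $A$ is symmetric positive definite and $H_0^{-1}\preceq\beta A$,

(ii) for $k=0,\dots,n-1$,

$$\|y_k-A\sigma_k\|_{A^{-1}}\le\delta\,\|\sigma_k\|_A, \tag{11}$$

(iii) $0<\Gamma\delta\le1/12$,

then:

$$\|g_n\|_{A^{-1}}\le11\,\Gamma\delta\,\|g_0\|_{A^{-1}}. \tag{12}$$

**Proof:** We may take $A=I$ and suppose that $g_0,\dots,g_{n-1}$ are nonzero. Put $\bar\delta^2=\delta^2/(1-\delta^2)$. Since $\Gamma^2\ge n-1\ge n/2$,

$$\bar\delta^2\le\tfrac{144}{143}\delta^2,\qquad \Gamma^2\bar\delta^2\le\tfrac1{143},\qquad n\bar\delta^2\le\tfrac2{143}. \tag{13}$$

For a parameter $0<\tau<1$, define $\eta>0$, a complex shift $\lambda$ and a number $\chi$ by

$$\tau=\frac{\eta^2}{\rho^2+\eta^2},\qquad \lambda=1+\mathrm i\eta,\qquad \chi=\frac{\bar\delta^2|\lambda|^2}{\eta^2}. \tag{14}$$

With adj denoting the adjugate matrix, let

$$z_k=\operatorname{adj}(B_k-\lambda I)\,g_k,\qquad \Phi_k(\tau)=\tau^{1-k}(\rho^2+\eta^2)^{1-n}\|z_k\|^2. \tag{15}$$

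For a given $k$, let $b_1,\dots,b_n$ be the eigenvalues of $B_k$, and let $a_1,\dots,a_n$ be the coordinates of $g_k$ in a corresponding orthonormal eigenbasis. With $p_j=(b_j-1)^2/\rho^2$ we have

$$\Phi_k(\tau)=\tau^{1-k}\sum_{l=1}^na_l^2\prod_{j\ne l}\big(\tau+(1-\tau)p_j\big). \tag{16}$$

Every factor in the product is at least $\tau$, so

$$\|g_k\|^2\le\tau^{k-n}\Phi_k(\tau). \tag{17}$$

The theorem rests on three propositions.

**I:** If step $k$ satisfies (11), then $\Phi_{k+1}(\tau)\le\rho^2\exp(6\chi)\,\Phi_k(\tau)$. For the first step, $\Phi_1(\tau)\le\tau\exp(6\chi)\|g_0\|^2$.

**II:** For $k\le n$, $\ \|g_k\|^2\prod_j\max(1,p_j)\le\exp(7k\bar\delta^2)\|g_0\|^2$.

**III:** For $k\le n$ and $0<\tau\le\tilde\tau\le\frac12$,

$$\Phi_k(\tilde\tau)\le\Phi_k(\tau)+(\tilde\tau-\tau)\exp(7n\bar\delta^2)\|g_0\|^2.$$

*Proof of I.* Drop the index $k$, and write $+$ for $k+1$. Let $u=\sigma/\|\sigma\|$ and $P=I-uu'$. Write $y=\|\sigma\|\,\nu(u+v)$ with $v\perp u$. Then (11) reads

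$$(\nu-1)^2+\nu^2\|v\|^2\le\delta^2 .$$

The left side is at least $\|v\|^2/(1+\|v\|^2)$ for every $\nu$. Hence

$$0<\nu\le\tfrac65,\qquad \|v\|\le\bar\delta,\qquad \nu\|v\|^2\le\bar\delta^2. \tag{18}$$

By (8), $\nu\|\sigma\|=-u'g$. Therefore

$$g_+=Pg-(u'g)v,\qquad \|g_+\|^2\le(1+\bar\delta^2)\|g\|^2. \tag{19}$$

Let $X=B-B\sigma\sigma'B/(\sigma'B\sigma)$. Then

$$Xu=0,\qquad 0\preceq X\preceq PBP,\qquad B_+=X+\nu(u+v)(u+v)'. \tag{20}$$

Let $S$ be the restriction of $X$ to $u^\perp$, and put

$$R=(S-\lambda I)^{-1},\qquad D=\det(S-\lambda I),\qquad \xi=Rg_+ .$$

Because $S$ is real and symmetric, $\|R\|\le1/\eta$.

Since $B\sigma$ is parallel to $g$, the matrix $B-X$ is a multiple of $gg'$. By Cramer's rule, $\operatorname{adj}(Y)g$ does not change when multiples of $g$ are added to the columns of $Y$. Consequently

$$z=\operatorname{adj}(X-\lambda I)g=D\,\big[(u'g)u-\lambda RPg\big],$$

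and the two terms in brackets are orthogonal. By (19), $\|\xi\|\le\|RPg\|+|u'g|\bar\delta/\eta$. The Cauchy–Schwarz inequality now gives

$$\|D\xi\|^2\le\Big(\frac1{|\lambda|^2}+\frac{\bar\delta^2}{\eta^2}\Big)\|z\|^2=\frac{1+\chi}{|\lambda|^2}\,\|z\|^2. \tag{21}$$

To compute $z_+$, put $d=\nu-\lambda-\lambda\nu\,v'Rv$ and

$$\varphi=(\nu-\lambda)\xi-\nu(v'\xi)u+\lambda\nu\big[(v'\xi)Rv-(v'Rv)\xi\big]. \tag{22}$$

Direct multiplication gives

$$(X-\lambda I)\varphi=d\,g_++\lambda\nu(v'\xi)(u+v),\qquad (u+v)'\varphi=-\lambda\,v'\xi .$$

Thus $(B_+-\lambda I)\varphi=d\,g_+$ by (20). The determinant formula for a rank one change gives $\det(B_+-\lambda I)=dD$. This is nonzero because $\lambda$ is not real. It follows that $z_+=D\varphi$.

The first two terms of (22) are orthogonal, so their sum has norm at most

$$(\eta^2+\delta^2)^{1/2}\|\xi\|\le\eta(1+\chi/2)\|\xi\|.$$

By (18), the last term has norm at most $2|\lambda|\bar\delta^2\|\xi\|/\eta\le2\eta\chi\|\xi\|$. Hence

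$$\|z_+\|^2\le\eta^2\exp(5\chi)\,\|D\xi\|^2. \tag{23}$$

The first part of I follows from (21), (23) and

$$\frac{\eta^2}{\tau|\lambda|^2}=\frac{\rho^2+\eta^2}{1+\eta^2}\le\rho^2 .$$

When $k=0$, the eigenvalues of $S$ lie in $[0,\beta]$, and so within $\rho$ of 1. Therefore

$$\|D\xi\|^2=\|\operatorname{adj}(S-\lambda I)g_1\|^2\le(\rho^2+\eta^2)^{n-2}\|g_1\|^2 .$$

With (23), (19) and $\bar\delta^2\le\chi$, this gives the second part.

*Proof of II.* Since $\nu\le6/5$, the Cauchy–Schwarz inequality gives

$$\nu(u+v)(u+v)'\preceq2uu'+3vv'.$$

As $2\le1+\rho$, induction with (20) shows that $B_k\preceq(1+\rho)I+E_k$, where

$$E_0=0,\qquad E_+=PEP+3vv' .$$

The matrix $E_k$ is positive semidefinite, with trace at most $3k\bar\delta^2$. If its eigenvalues $\epsilon_j$ are ordered like the $b_j$, then $0<b_j\le1+\rho+\epsilon_j$. Since $\rho\ge1$,

$$\prod_j\max(1,p_j)\le\prod_j(1+\epsilon_j)^2\le\exp(6k\bar\delta^2).$$

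Finally, (19) gives $\|g_k\|^2\le\exp(k\bar\delta^2)\|g_0\|^2$.

*Proof of III.* Fix $l$, put $\bar p_j=\max(1,p_j)$, and let $F(\tau)$ be the coefficient of $a_l^2$ in (16). The difference $F(\tilde\tau)-F(\tau)$ is affine in each $p_j$ separately. It is therefore at most its largest value at a vertex of the box $\prod_{j\ne l}[0,\bar p_j]$.

At a vertex, $F(\tau)=\tau^sQ(\tau)$, where $s$ is an integer and $Q$ is a product of some of the factors $\tau+(1-\tau)\bar p_j$. The function $Q$ is positive, nonincreasing and at most $\prod_j\bar p_j$. Hence, at that vertex,

$$F(\tilde\tau)-F(\tau)\le Q(\tau)(\tilde\tau^s-\tau^s).$$

If $s\le0$, then $\tilde\tau^s-\tau^s\le0$. If $s\ge1$, then $\tilde\tau^s-\tau^s\le s2^{1-s}(\tilde\tau-\tau)\le\tilde\tau-\tau$. So for the actual $p_j$,

$$F(\tilde\tau)-F(\tau)\le(\tilde\tau-\tau)\prod_j\bar p_j .$$

Multiply by $a_l^2$, sum over $l$ and apply II.

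*Conclusion of the proof.* We let the parameter grow during the cycle. Put

$$K=\sum_{j=0}^{n-2}\rho^{-2j}=\frac{\Gamma^2}{\rho^{2(n-2)}},\qquad \tau_0=\tau_1=\frac{18K\bar\delta^2}{\rho^2},\qquad \tau_k=\rho^{k-1}\tau_1\quad(1\le k<n). \tag{24}$$

By (13), every $\tau_k$ is at most $18\Gamma^2\bar\delta^2<\frac12$. Let $\chi_k$ be the value of $\chi$ belonging to $\tau_k$. Since $\eta^2\ge\rho^2\tau$,

$$\chi_k\le\bar\delta^2+\frac{\bar\delta^2}{\rho^2\tau_k}.$$

Pairing consecutive terms shows that $\sum_{j=0}^{n-2}\rho^{-j}\le2K$. Thus

$$\sum_{k=0}^{n-1}\chi_k\le n\bar\delta^2+\frac{1+2K}{18K}\le n\bar\delta^2+\frac16 .$$

Apply I to step $k$ with parameter $\tau_k$, and use III to change the parameter between steps. By (17),

$$\|g_n\|^2\le\Phi_n(\tau_{n-1})\le\exp(1+13n\bar\delta^2)\Big[\rho^{2(n-1)}\tau_1+\sum_{k=2}^{n-1}\rho^{2(n-k)}(\tau_k-\tau_{k-1})\Big]\|g_0\|^2 .$$

The bracket equals

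$$18\Gamma^2\bar\delta^2\Big[1+\sum_{k=2}^{n-1}(\rho^{1-k}-\rho^{-k})\Big]\le36\,\Gamma^2\bar\delta^2 .$$

Now (12) follows from (13), because $36\cdot\frac{144}{143}\exp(1+\frac{26}{143})<121$. Q.E.D.

For a smooth function, $\delta$ is proportional to the distance from the minimizer.

### Theorem 2 [Quadratic Rate with an Explicit Constant].

If:

(i) $\nabla f(x^*)=0$ and $G=\nabla^2f(x^*)$ is positive definite,

(ii) $f\in C^2$, and (5) holds with $M>0$ for $\|x-x^*\|_G\le2r_0$,

(iii) $H_0$ satisfies (6),

(iv) $13\,\Gamma Mr_0\le1$,

then:

(a) the cycle is well defined, and for every finite $k$ with $n\le k\le m$,

$$r_k\le13\,\Gamma Mr_0^2, \tag{25}$$

(b) if $m$ is finite and $26\,\Gamma Mr_0\le1$, the error after $j$ cycles is at most $2^{1-2^j}r_0$.

**Proof:** Take $x^*=0$, $f(0)=0$, $G=I$ and $r_0>0$. Integrating (5) gives

$$\|\nabla f(x)-x\|\le\tfrac12M\|x\|^2,\qquad \big|f(x)-\tfrac12\|x\|^2\big|\le\tfrac16M\|x\|^3 .$$

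Let $\Omega$ be the ball $\|x\|\le1.05\,r_0$. Since $Mr_0\le1/13$, the function $f$ is strictly convex on $\Omega$. At nonzero points of $\Omega$,

$$0.959\le\frac{\|\nabla f(x)\|}{\|x\|}\le1.041,\qquad 0.973\le\frac{2f(x)}{\|x\|^2}\le1.027. \tag{26}$$

In particular $f>f(x_0)$ on the boundary of $\Omega$. By induction, each line search ends inside $\Omega$ and lowers $f$.

Integrating (5) along a step gives (11) with $A=I$ and $\delta=1.05\,Mr_0$. By (iv), $\Gamma\delta\le1/12$. Theorem 1 and (26) yield

$$r_n\le11\cdot1.05\cdot\frac{1.041}{0.959}\,\Gamma Mr_0^2\le12.6\,\Gamma Mr_0^2 .$$

For $k\ge n$ we have $f(x_k)\le f(x_n)$, so $r_k\le1.03\,r_n$ by (26). This proves (a). Part (b) follows because the value of $13\,\Gamma Mr$ after a cycle is at most the square of its value before. Q.E.D.

When $\beta\le2$, Proposition I also shows what is gained by the steps after the $n$th.

### Corollary 1 [Reset Matrices with $H_0\succeq\frac12G^{-1}$].

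Under the assumptions of Theorem 2 with $\beta\le2$, let $k$ be finite, $n\le k\le m$, and put $q=k-n+1$. Then

$$r_k\le\big(5\sqrt{k/q}\;Mr_0\big)^q\,r_0. \tag{27}$$

In particular $r_n\le5\sqrt n\,Mr_0^2$, and if $m\ge n+1$ then $r_{n+1}\le13(n+1)M^2r_0^3$.

**Proof:** Keep the normalization and the value of $\delta$ from the last proof, so that (11) holds for every step of the cycle. Here $\rho=1$, and (14) gives $\chi=\bar\delta^2/\tau$. By I and (17),

$$\|g_k\|^2\le\tau^q\exp(6k\bar\delta^2/\tau)\|g_0\|^2 .$$

Choose $\tau=6k\bar\delta^2/q$. This is less than 1 by (13), since $k/q\le n$. We obtain

$$\|g_k\|^2\le(17k\bar\delta^2/q)^q\|g_0\|^2,$$

and (27) follows from (13) and (26). Q.E.D.

We turn to lower bounds. Besides (5) we consider the two-point Lipschitz condition

$$\nabla^2f(x)-\nabla^2f(z)\preceq M\|x-z\|_G\,G\qquad\text{for all }x,z. \tag{28}$$

### Theorem 3 [Sharpness of the Constant].

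There is an absolute constant $c>0$ with the following property.

If: $n\ge2$, $\beta>0$ and $\varepsilon>0$,

then:

(a) there are a strongly convex $f\in C^\infty$ and data $M$, $H_0$, $x_0$ which satisfy the assumptions of Theorem 2, with $0<Mr_0\le\varepsilon$, and for which

$$r_n\ge c\,\Gamma Mr_0^2,$$

(b) there are such $f$, $M$, $H_0$, $x_0$ which also satisfy (28), with the lower bound replaced by

$$r_n\ge c\,\rho^{n-2}Mr_0^2 .$$

**Proof:** We prescribe the point and the matrix after $J$ steps and let the remaining steps run on a quadratic. The first $J$ steps are then constructed backwards, and $f$ is fitted to them.

*The last steps.* Let $1\le J\le n-1$ and $N=n-J$. Let $e_0,\dots,e_{J-1}$ be the first $J$ coordinate vectors. Choose distinct positive numbers $b_1,\dots,b_N$ different from 1, a vector $h=(0,\dots,0,h_1,\dots,h_N)'$ with all $h_j\ne0$, and a number $a>0$. Put

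$$B_J=\operatorname{diag}(1,\dots,1,b_1,\dots,b_N),\qquad x_J=g_J=a(e_0+\cdots+e_{J-1})+h. \tag{29}$$

Let $x_{J+1},\dots,x_n$ be the points generated from $x_J$ and $B_J$ on $\frac12\|x\|^2$.

Put $\theta_0=1$, $\theta_j=1/b_j$ and $h_0=a\sqrt J$. By (10),

$$\|x_n\|^2=\sum_{j=0}^Nh_j^2\,p(\theta_j)^2,$$

where $\deg p\le N$ and $p(0)=1$. Let $L_j$ be the value at 0 of the $j$th Lagrange polynomial for the nodes $\theta_0,\dots,\theta_N$. Then $\sum_jL_jp(\theta_j)=1$, and the Cauchy–Schwarz inequality gives

$$\|x_n\|^{-2}\le\sum_{j=0}^N\frac{L_j^2}{h_j^2},\qquad\text{where } |L_0|=\prod_{j=1}^N|b_j-1|^{-1}. \tag{30}$$

*The first steps.* The $J$ vectors $e_k-ah/\|h\|^2$ are orthogonal to $g_J$. Orthogonalize them in the inner product defined by $B_J$, and scale the results to Euclidean length 1. This gives $B_J$-conjugate unit vectors $u_0,\dots,u_{J-1}$, all orthogonal to $g_J$. As $a\to0$ with the other data fixed,

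$$u_k=e_k-ah/\|h\|^2+O(a^2). \tag{31}$$

Put $\delta=\max_k\|(B_J-I)u_k\|$.

If $J=1$, let $\ell=\|x_1\|$. If $J>1$, let $\ell=(\|x_J\|-\|x_{J+1}\|)/5>0$, and take $a$ so small that $\|\sum t_ku_k\|\ge\frac12\max|t_k|$ for all real $t_k$. Choose $\omega>0$. For $k=J-1,\dots,0$ define

$$\sigma_k=2^{-k}\ell u_k,\qquad y_k=B_J\sigma_k,\qquad x_k=x_{k+1}-\sigma_k,\qquad g_k=g_{k+1}-y_k,$$

$$B_k=B_{k+1}-\frac{y_ky_k'}{\sigma_k'y_k}+\omega\,g_kg_k'. \tag{32}$$

Conjugacy gives $y_j'\sigma_k=0$ for $k<j<J$, and hence $g_j'\sigma_k=0$ for $k<j\le J$. Thus (8) holds, and

$$B_{k+1}\sigma_k=y_k,\qquad B_k\sigma_k=-\omega(\sigma_k'y_k)\,g_k .$$

If $B_{k+1}$ is positive definite, the first two terms of (32) form a positive semidefinite matrix whose kernel is spanned by $\sigma_k$. Since $g_k'\sigma_k=-\sigma_k'y_k<0$, the matrix $B_k$ is positive definite too. Moreover $\sigma_k$ is a positive multiple of $-B_k^{-1}g_k$, and (9) carries $B_k$ into $B_{k+1}$. We take $H_0=B_0^{-1}$.

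*The function.* For $k<J$ put

$$w_k=g_k-x_k=-\sum_{j=k}^{J-1}(B_J-I)\sigma_j,$$

so that $\|w_k\|\le2\delta\|\sigma_k\|$. Let $\Omega_k$ be the closed ball of radius $\|\sigma_k\|/4$ about $x_k$.

These balls are disjoint, lie in the region $\|x\|\ge\|x_J\|/2$, and contain none of $x_J,\dots,x_n$. For $J=1$ this follows from $\|x_0\|=\sqrt2\,\|x_1\|$, since the later points have norm at most $\|x_1\|$. For $J>1$, we have $\|x_k-x_j\|\ge\|\sigma_k\|/2$ for $k<j\le J$, which separates the balls from each other and from $x_J$. They also lie within $2.5\,\ell$ of $x_J$, and so in the region $\|x\|\ge(\|x_J\|+\|x_{J+1}\|)/2$. In both cases $\|x_0\|\le1.5\,\|x_J\|$.

Fix a smooth function $\psi$ of one variable which equals 1 near 0 and vanishes on $[1/16,\infty)$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k=0}^{J-1}\psi\Big(\frac{\|x-x_k\|^2}{\|\sigma_k\|^2}\Big)\,w_k'(x-x_k). \tag{33}$$

The $k$th term is supported in $\Omega_k$. Its second and third derivatives, as multilinear forms, have norms at most $C_0\delta$ and $C_0\delta/\|\sigma_k\|$, where $C_0$ depends only on $\psi$.

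Suppose $C_0\delta\le\frac12$. Then $f$ is strongly convex, with $x^*=0$ and $G=I$. It has the prescribed gradient at each of $x_0,\dots,x_n$. By (8) and strict convexity, these are the points that the method generates on $f$. Condition (5) holds everywhere with

$$M=2C_0\delta/\|x_J\|,\qquad\text{so that}\quad Mr_0\le3C_0\delta. \tag{34}$$

If $J=1$, the bound on the third derivative gives (28) with the same $M$.

*Choice of parameters.* Take $\|h\|=1$ and $\omega=a$. Choose the $b_j$ in $(0,\beta)$ with

$$(1-1/n)\rho<|b_j-1|<\rho .$$

They may be taken near 0 if $\beta\le2$, and near $\beta$ if $\beta>2$.

Now let $a\to0$. By (31) and (32), $B_0$ tends to $\operatorname{diag}(0,\dots,0,b_1,\dots,b_N)$, so (6) holds eventually. Also $\|x_J\|\to1$ and $0<\delta\le(1+o(1))\rho a$, so $Mr_0\to0$. The term $j=0$ dominates the sum in (30), and $(1-1/n)^N\ge\frac13$. Hence

$$r_n\ge(1-o(1))\,\tfrac13\,a\sqrt J\,\rho^N .$$

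With (34) this gives, for all small $a$,

$$r_n\ge c_1\sqrt J\,\rho^{\,n-1-J}Mr_0^2, \tag{35}$$

where $c_1>0$ is absolute. The choice $J=1$ proves (b).

For (a), take $J=\lfloor K\rfloor$, with $K\in[1,n-1]$ as in (24). Then $J\ge K/2$. Since $K(1-\rho^{-2})\le1$, we have $\rho^{-2}\ge1-1/K$, and so $\rho^{-2(J-1)}\ge\frac13$. Therefore $J\rho^{2(n-1-J)}\ge\Gamma^2/6$, and (a) follows from (35). Q.E.D.

The same construction shows the effect of scale at an explicit distance from the minimizer, with scalar reset matrices.

### Theorem 4 [Two Scalings of the Same Reset Matrix].

There is an absolute constant $C$ with the following property. For every sufficiently large $n$ there are $f\in C^\infty$, $M$ and $x_0\ne x^*$ such that (28) holds,

$$\frac1{4n^2}I\preceq\nabla^2f(x)\preceq I\quad\text{for all }x,\qquad Mr_0\le Cn^22^{-n},$$

and:

(a) with $H_0=I$, $\ r_n\ge r_0/10$,

(b) with $H_0=\gamma I$ for any $\gamma\ge2n^2$, $\ r_n\le5Cn^{5/2}2^{-n}r_0$.

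**Proof:** Use the preceding construction with $J=1$ and $N=n-1$. Let $\theta_1,\dots,\theta_N$ be the extreme points of the Chebyshev polynomial $T_{N-1}$, transferred to the interval $[1/(3N^2),1/3]$. Thus $3\le b_j\le3N^2$.

Let $\tilde L_j$ be the values at 0 of the Lagrange polynomials for these $N$ nodes. Their signs alternate, so

$$1\le\sum_j|\tilde L_j|=T_{N-1}\Big(\frac{N^2+1}{N^2-1}\Big)=\cosh\Big((N-1)\log\frac{N+1}{N-1}\Big)\le\cosh2<3.8 .$$

Take $h_j=|\tilde L_j|^{1/2}$, as in the classical worst case for conjugate gradients [7]. Take $a=2^{-N}$ and $\omega=4/\|h\|^2$.

When the node $\theta_0=1$ is added,

$$|L_0|\le2^{-N},\qquad |L_j|=\frac{|\tilde L_j|}{1-\theta_j}\le\tfrac32|\tilde L_j|\quad(j\ge1).$$

By (30), $r_n^{-2}\le1+\frac94\cdot3.8<10$. Also $r_0^2=2(a^2+\|h\|^2)\le8$. Hence $r_n\ge r_0/10$. Since $\delta\le3N^22^{-N}$, the bound on $Mr_0$ follows from (34), and $\nabla^2f(x)=I+O(n^22^{-n})$ uniformly in $x$.

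By (32), $B_0$ differs in norm by $O(n^22^{-n})$ from its value for $a=0$. Write a vector as $z=z_0e_0+\bar z$, where $\bar z=(0,z_1,\dots,z_N)'$, and put $s=h'\bar z/\|h\|-z_0$. For $a=0$,

$$z'B_0z=\sum_{j=1}^Nb_jz_j^2+4s^2 .$$

This is at most $(3N^2+8)\|z\|^2$. It is at least $\frac65\|z\|^2$, because $b_j\ge3$ and $\|z\|^2\le\frac52\|\bar z\|^2+3s^2$. So for large $n$,

$$\nabla^2f(x)\preceq B_0\preceq4n^2\,\nabla^2f(x)\qquad\text{for all }x.$$

Change variables so that $B_0=I$. This gives the stated Hessian bounds and (a).

For $\gamma\ge2n^2$, the matrix $H_0=\gamma I$ satisfies (6) with $\beta=2$. Assumption (iv) of Theorem 2 then holds for large $n$, and Corollary 1 gives (b). Q.E.D.

The value $\beta=2$ can be read off from (30). On a quadratic, the update gives $G^{-1}B_k$ the eigenvalue 1 on every direction already searched, whatever the scale of $H_0$. A small gradient component left in those directions is multiplied during the rest of the cycle by $\prod_j(1-b_j)$, where the $b_j$ are the other eigenvalues. All factors have modulus at most 1 exactly when all $b_j\le2$. McCormick [11] attributed the rate to conjugacy rather than to the quasi-Newton property. Conjugacy does account for the exponent 2 in (4), but the constant depends on where the quasi-Newton equation places this eigenvalue.

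Oren and Luenberger [13] observed that the new unit eigenvalues make variable metric methods sensitive to scale. The growth of a small component at an outlying eigenvalue is also familiar from conjugate gradients in finite precision [8]. The present theorems locate the threshold for (4) and give the size of the constant on both sides of it.

The explicit superlinear rates in [9] and [15] use potentials built from traces and determinants, in the tradition of Byrd and Nocedal [2]. Suppose $\mu I\preceq\nabla^2f\preceq LI$, and put $\kappa=L/\mu$. The bound of Rodomanov and Nesterov [15] for BFGS with unit steps becomes superlinear after order $n\log\kappa$ steps. For exact line searches, the bounds of Jin, Jiang and Mokhtari [9] become superlinear after order $n\kappa$ steps if $B_0=LI$, and order $n\log\kappa$ steps if $B_0=\mu I$, even from points arbitrarily near $x^*$. Their results are global, while ours are local. Within the neighborhood of Theorem 2, however, Corollary 1 shows that $B_0=\mu I$ gives a quadratic reduction at step $n$ itself, with no factor depending on $\kappa$ beyond the invariant constant $M$. Theorem 4 shows that no such bound with a constant polynomial in $n$ and $\kappa$ holds for $B_0=LI$. Kumada, Marumo and Takeda [10] obtain doubly exponential convergence with explicit constants for a different method, whose updates require extreme generalized eigenvectors of the true Hessian.

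Our results assume exact line searches and exact arithmetic. The lower bounds concern one cycle with worst-case data, and they do not say that every cycle of a given run is equally bad. Under (5), the constant is determined up to absolute factors for all $n$ and $\beta$. Under the stronger condition (28), it is determined for each fixed $\beta>2$ up to a factor depending only on $\beta$, since then $\Gamma\le\rho^{n-2}(1-\rho^{-2})^{-1/2}$. Whether (28) allows the factor $\sqrt n$ to be reduced when $\beta\le2$ remains open.
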